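# A Short Proof of a Corrected Separation Theorem for Convolutive Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—The deterministic convolutive Bounded Component Analysis framework of Inan and Erdogan rests on the statement that the global maxima of a determinant-to-range ratio are exactly the perfect separators, provided that the window length $K$ is at least the length $P$ of the overall system. We show that this statement is false for every $K\ge P\ge 2$, even for independent stationary binary sources. We then give a short proof of a corrected theorem for the same objective. It adds two hypotheses: $K>(P-1)(2\sqrt\kappa-1)$, where $\kappa$ is at most the condition number of the range-normalized source covariance, and the separator can realize a best choice of source delays. The global maxima are then exactly the perfect separators with best delays. Neither hypothesis can be dropped, and the window bound is optimal up to an absolute constant factor.

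**Index Terms**—Bounded Component Analysis, Convolutive Blind Source Separation, Dependent Sources, Determinant Inequalities.

## I. INTRODUCTION

Blind Source Separation asks for the recovery of signals that are observed only through an unknown mixing system. The classical route assumes independent sources [2]. For bounded sources, Pham [3] obtained a criterion based on output ranges, and Cruces [4] showed that a condition on the support can replace independence. The resulting approach is called Bounded Component Analysis (BCA).

Erdogan [5] treated instantaneous mixtures by maximizing the volume of the output covariance ellipsoid relative to that of the output bounding box. Inan and Erdogan carried this idea to convolutive mixtures, for stationary sources in [6] and for deterministic finite records in [1]. Babatas and Erdogan [7] later considered sparse sources. Only the criterion of [1] is examined here.

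The central result of [1], its Theorem 3, identifies the global maxima of that criterion with the perfect separators. Its proof completes a rectangular system matrix to a square one and applies Hadamard's inequality. However, the added rows depend on the separator, and so does the resulting upper bound [1, Eq. (22)]. Attaining that bound therefore does not imply optimality.

This gap cannot be closed: **the theorem is false as stated, so we prove a corrected version and not the original.** The contributions are:

1) A short proof that, if the window is long enough and a best delay vector is realizable, the global maxima are exactly the perfect separators with best delays (Theorem 1). Neither independence nor stationarity is needed. We know of no earlier valid proof of such a result for this criterion.
2) A bound on the residual interference when the window is long enough but the channel is only known to be equalizable (Corollary 1).
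3) Counterexamples to the original statement, which also show that none of the corrections can be omitted (Theorems 2 and 3).

The range formula and the idea of comparing 2-norms with 1-norms come from [5] and [1]. Bounding a determinant through the arithmetic-geometric mean inequality is also a familiar step, used for example in [8]. What we add is to work with the *columns* of the system matrix, and to compare the objective with the perfect separator that keeps the delay of each source's largest tap. The proof then consists of one determinant inequality and one count.

Section II fixes the model, Section III states the separation results, Section IV gives the counterexamples, and Section V concludes. The proofs are collected in the Appendix.

*Notation:* See Table I.

| Notation | Meaning |
|---|---|
| $\mathbf R_{\mathcal I}$ | Principal submatrix on the index set $\mathcal I$ |
| $\lVert\mathbf B\rVert_*$ | Sum of the singular values of $\mathbf B$ |
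| $\kappa(\mathbf R)$ | $\max_c R_{cc}/\lambda_{\min}(\mathbf R)$, for $\mathbf R\succ0$ |
| $\tilde{\mathbf a}_n(k)$ | The stack of $\mathbf a(k),\dots,\mathbf a(k-n+1)$ |

TABLE I. Notation.

*Indexing:* $j$ labels sources, $m$ outputs, $k$ time, and $l$ filter lags.

## II. CONVOLUTIVE BOUNDED COMPONENT ANALYSIS SETUP

We use the model of [1].

- There are $p$ real sources. Their scales can be absorbed in the channel, so we take each to have unit range over the record.
- A channel $\mathbf H$ of length $L$ produces mixtures $\mathbf y(1),\dots,\mathbf y(N)$, which pass through a separator $\mathbf W$ of length $M$. The overall system $\mathbf G=\mathbf W*\mathbf H$ has length $P=L+M-1$, and the $p$ outputs are
$$\mathbf o(k)=\sum_{l=0}^{P-1}\mathbf G(l)\mathbf s(k-l),\qquad M\le k\le N.$$
We call $G_{mj}(l)$ a *tap* of output $m$ and source $j$. Separators with an identically zero output are excluded.
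- A separator is *perfect* if every output and every source has exactly one non-zero tap. The lags $d_j$ of these taps form its *delay vector* $\mathbf d\in\{0,\dots,P-1\}^p$.
- A delay vector is *realizable* if it belongs to a perfect separator of length $M$. The channel is *equalizable* if some delay vector is realizable.

The source assumption is also that of [1].

**Assumption (A1):** The bounding box of $\{\tilde{\mathbf s}_P(k):M\le k\le N\}$ is non-degenerate, and each of its vertices belongs to this set.

All sides of this box have unit length. Indeed, for $P\ge2$ each facet has at least two vertices. An extreme source value seen at one lag is thus seen there at two different times, and hence also at the neighboring lags. Since a linear function on a box takes its extreme values at vertices, the output ranges are
$$\hat{\mathcal R}(o_m)=\sum_{j,l}|G_{mj}(l)|. \tag{1}$$

## III. BLIND SOURCE SEPARATION

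### A. Criterion

Fix a window length $K$. Let $\mathbf R$ be the sample covariance of $\tilde{\mathbf s}_{K+P-1}(k)$ over $M+K-1\le k\le N$. As in [1], we assume $\mathbf R\succ0$. We write $\kappa=\kappa(\mathbf R)$, which lies between 1 and the condition number of $\mathbf R$.

We have $\tilde{\mathbf o}_K(k)=\mathbf Q\,\tilde{\mathbf s}_{K+P-1}(k)$, where
$$Q_{(m,i),(j,t)}=G_{mj}(t-i),\qquad 0\le i<K,\quad 0\le t<K+P-1,$$
and $\mathbf G(l)=\mathbf 0$ outside $0\le l<P$. The objective, called $J_{s1}$ in [1], is
$$J(\mathbf W)=\frac{\det(\mathbf Q\mathbf R\mathbf Q^T)^{1/(2K)}}{\prod_{m=1}^p\hat{\mathcal R}(o_m)}. \tag{2}$$

Theorem 3 of [1] asserts that, under (A1), $\mathbf R\succ0$, equalizability and $K\ge P$, the set of global maxima of $J$ equals the set of perfect separators.

Rescaling an output leaves $J$ unchanged, so we normalize all output ranges to 1. The attainable systems $\mathbf G$ then form a compact set, and the maximum exists. For any delay vector, put
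$$\mathcal I(\mathbf d)=\{(j,t):d_j\le t<d_j+K\},\qquad \Delta(\mathbf d)=\big(\det\mathbf R_{\mathcal I(\mathbf d)}\big)^{1/(2K)}.$$
For a perfect separator with delay vector $\mathbf d$, the matrix $\mathbf Q$ is a signed permutation on the columns $\mathcal I(\mathbf d)$ and is zero elsewhere. Its objective value is therefore $\Delta(\mathbf d)$. We call $\mathbf d$ *best* if it maximizes $\Delta$ over $\{0,\dots,P-1\}^p$.

### B. Global Maxima

We strengthen $K\ge P$ and equalizability as follows.

**Assumption (A2):** $K>(P-1)(2\sqrt\kappa-1)$. Equivalently,
$$\eta:=1-\frac{(P-1)(2\sqrt\kappa-1)}{K}>0.$$

**Assumption (A3):** At least one best delay vector is realizable.

Given a normalized separator, choose for each source $j$ one tap of largest magnitude over all outputs and lags. Call it the *leading tap*, and denote its magnitude by $a_j$ and its lag by $d_j$. By (1), the total magnitude of all other taps is
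$$b=p-\sum_{j=1}^p a_j,$$
which we call the *leakage*.

**Theorem 1:** *Assume (A1), (A2) and $\mathbf R\succ0$. Every separator, with leading lags $\mathbf d$ and leakage $b$, satisfies*
$$J(\mathbf W)\le\Delta(\mathbf d)\Big(1-\frac{\eta\, b}{2p}\Big)^p. \tag{3}$$
*If (A3) also holds, the global maxima of $J$ are exactly the perfect separators whose delay vector is best.*

*Proof:* See Appendix A.

The hypotheses compare with the original ones as follows.

- For $P=1$, (A2) is automatic and there is only one delay vector, so the original statement is recovered. For any $P$, it is recovered under (A2) whenever $\Delta$ is constant.
- For $\kappa=1$, (A2) is precisely $K\ge P$.
- In general $\kappa$ depends on $K$. Since a unit-range source has variance at most $1/4$, a sufficient condition for (A2) is
$$\mathbf R\succ\Big(\frac{P-1}{K+P-1}\Big)^2\mathbf I,$$
a quantitative form of $\mathbf R\succ0$.
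- (A3) holds whenever the map $\mathbf W\mapsto\mathbf W*\mathbf H$ is onto, that is, whenever the block Toeplitz channel matrix has full column rank.

Without (A3), inequality (3) still controls the interference.

**Corollary 1:** *Assume (A1), (A2), $\mathbf R\succ0$ and equalizability. Every global maximum of $J$ has leakage*
$$b\le\frac{p(P-1)\ln\kappa}{\eta K}.$$

*Proof:* See Appendix B.

The alternative objectives $J_{s2,r}$ of [1] have the denominator $\|\hat{\mathcal R}(\mathbf o)\|_r^p$, with $1\le r\le\infty$. As in [1], the arithmetic-geometric mean inequality gives $J_{s2,r}\le p^{-p/r}J$. When $J>0$, equality holds exactly when the output ranges agree. The maxima of $J_{s2,r}$ are thus the maxima of $J$ scaled to equal output ranges.

### C. Extension to Complex Signals

The complex objective of [1] is (2) applied to the $2p$ real and imaginary parts. We read the assumptions in terms of these parts. We only compare delay vectors that give both parts of a source the same delay.

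**Corollary 2:** *Suppose that the real and imaginary parts of each source have equal ranges. Under (A1)–(A3) and $\mathbf R\succ0$, the global maxima of the complex objective are exactly the perfect separators with a best delay vector and with each gain real or purely imaginary.*

*Proof:* See Appendix C.

## IV. EXAMPLES

### A. A Short Window

If one source varies slowly, $K$ consecutive samples of it have a small covariance determinant. Adding a delayed copy of another source can then enlarge the numerator of (2) more than the denominator.

**Theorem 2:** *Let $K\ge P\ge2$. There are two independent stationary binary sources and a channel such that, almost surely for all sufficiently long records,*

- *(A1), (A3), $\mathbf R\succ0$ and $K>\frac16(P-1)\sqrt\kappa$ hold, and*
- *no perfect separator is a global maximum of $J$.*

*Proof:* See Appendix D.

Both inclusions in Theorem 3 of [1] therefore fail. Moreover, $K\ge2(P-1)\sqrt\kappa$ implies (A2), so the constant 2 in this sufficient condition is within a factor 12 of the best possible.

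### B. Unequal Delay Vectors

A longer window does not remove the need for the other two corrections.

**Theorem 3:** *Let $K\ge2$ and $p=P=2$. There are stationary binary sources and two equalizable channels such that, almost surely for all sufficiently long records, (A1), (A2) and $\mathbf R\succ0$ hold and*

- *for the first channel, (A3) holds but some perfect separator is not a global maximum;*
- *for the second channel, no perfect separator is a global maximum.*

*Proof:* See Appendix E.

## V. CONCLUSION

The finite-window BCA criterion need not separate under the hypotheses of [1]. It does so when, in addition, $K>(P-1)(2\sqrt\kappa-1)$ and a best delay vector is realizable. The reason is that an unwanted tap appears $K$ times in the system matrix, while at most $P-1$ of these appearances, at the edge of the window, can benefit from source correlation.

## APPENDIX

### A. Proof of Theorem 1

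We use two textbook facts [9].

- *Interlacing:* if $\boldsymbol\Sigma$ is symmetric and $\mathbf U$ has orthonormal columns, the $i$th largest eigenvalue of $\mathbf U^T\boldsymbol\Sigma\mathbf U$ is at most that of $\boldsymbol\Sigma$.
- The function $\|\cdot\|_*$ is a norm, and $\|\mathbf q\mathbf x^T\|_*=\|\mathbf q\|_2\|\mathbf x\|_2$.

**Lemma:** *Let $\mathbf R\succ0$, let $\mathbf Q$ have $n$ rows and columns $\mathbf q_c$, and let $\mathcal I$ be a set of $n$ column indices. With $\kappa=\kappa(\mathbf R)$,*
$$\left(\frac{\det(\mathbf Q\mathbf R\mathbf Q^T)}{\det\mathbf R_{\mathcal I}}\right)^{1/(2n)}\le\frac1n\Big(\sum_{c\in\mathcal I}\|\mathbf q_c\|_2+\sqrt\kappa\sum_{c\notin\mathcal I}\|\mathbf q_c\|_2\Big). \tag{4}$$

*Proof:* Neither side changes when $\mathbf R$ is scaled, so take $\lambda_{\min}(\mathbf R)=1$. List the indices of $\mathcal I$ first. Block Cholesky factorization gives
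$$\mathbf R=\mathbf X\boldsymbol\Sigma\mathbf X^T,\qquad \mathbf X=\begin{bmatrix}\mathbf I&\mathbf 0\\ *&*\end{bmatrix},\qquad \boldsymbol\Sigma=\begin{bmatrix}\mathbf R_{\mathcal I}&\mathbf 0\\ \mathbf 0&\mathbf I\end{bmatrix}\succeq\mathbf I.$$
The rows $\mathbf x_c^T$ of $\mathbf X$ have unit norm for $c\in\mathcal I$. The others satisfy $\|\mathbf x_c\|_2^2\le R_{cc}\le\kappa$, because $\mathbf X\mathbf X^T\preceq\mathbf R$.

Write $\mathbf Q\mathbf X=\mathbf B\mathbf U^T$, where $\mathbf B$ is $n\times n$ and $\mathbf U$ has orthonormal columns. The $n$ largest eigenvalues of $\boldsymbol\Sigma$ are those of $\mathbf R_{\mathcal I}$, so interlacing gives
$$\det(\mathbf Q\mathbf R\mathbf Q^T)=(\det\mathbf B)^2\det(\mathbf U^T\boldsymbol\Sigma\mathbf U)\le(\det\mathbf B)^2\det\mathbf R_{\mathcal I}.$$
The matrices $\mathbf B$ and $\mathbf Q\mathbf X=\sum_c\mathbf q_c\mathbf x_c^T$ have the same singular values. By the arithmetic-geometric mean and triangle inequalities,
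$$n\,|\det\mathbf B|^{1/n}\le\|\mathbf Q\mathbf X\|_*\le\sum_c\|\mathbf q_c\|_2\|\mathbf x_c\|_2.$$
This proves (4). ∎

Now take a normalized separator with leading lags $\mathbf d$, and set $\mathcal I=\mathcal I(\mathbf d)$ and $n=Kp$. The entries of $\mathbf Q$ have total magnitude $Kp$. Let $u$ be the part of this total lying in columns outside $\mathcal I$.

A tap $G_{mj}(l)$ appears once in each of the columns $(j,l),\dots,(j,l+K-1)$. Exactly $|l-d_j|$ of these lie outside $\mathcal I$. This number is zero for a leading tap and at most $P-1$ for any other tap. Hence
$$\sum_{c\notin\mathcal I}\|\mathbf q_c\|_2\le u\le(P-1)b.$$
Every column $(j,t)\in\mathcal I$ has largest magnitude $a_j$. Since $\|\mathbf q\|_2\le\sqrt{\|\mathbf q\|_\infty\|\mathbf q\|_1}\le\frac12(\|\mathbf q\|_\infty+\|\mathbf q\|_1)$, we get
$$\sum_{c\in\mathcal I}\|\mathbf q_c\|_2\le\tfrac12\big(K(p-b)+Kp-u\big).$$
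Substituting both bounds in (4) gives
$$\Big(\frac{J(\mathbf W)}{\Delta(\mathbf d)}\Big)^{1/p}\le1-\frac{Kb-(2\sqrt\kappa-1)u}{2Kp}\le1-\frac{\eta\, b}{2p},$$
which is (3).

Thus $J\le\max\Delta$. Every perfect separator with a best delay vector attains this value, and (A3) says that one exists. Conversely, if $J(\mathbf W)=\max\Delta$, then (3) forces $\mathbf d$ to be best and $b=0$. Only the $p$ leading taps, one per source, can then be non-zero. Each of the $p$ outputs has a non-zero tap, so each has exactly one, and $\mathbf W$ is perfect. ∎

### B. Proof of Corollary 1

Let $\mathbf d^0$ be realizable, and let a global maximum have leading lags $\mathbf d$.

Adjoining an index multiplies a principal minor of $\mathbf R$ by a scalar Schur complement, which lies between $\lambda_{\min}(\mathbf R)$ and $\max_cR_{cc}$. The sets $\mathcal I(\mathbf d)$ and $\mathcal I(\mathbf d^0)$ arise from their intersection by adjoining equally many indices, at most $p(P-1)$. Together with (3), this gives
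$$\kappa^{-p(P-1)/(2K)}\le\frac{\Delta(\mathbf d^0)}{\Delta(\mathbf d)}\le\frac{J(\mathbf W)}{\Delta(\mathbf d)}\le e^{-\eta b/2}.$$
Taking logarithms completes the proof. ∎

### C. Proof of Corollary 2

Scale each complex source so that both parts have unit range. In real coordinates, a tap with real part $\alpha$ and imaginary part $\beta$ becomes the block
$$\begin{bmatrix}\alpha&-\beta\\ \beta&\alpha\end{bmatrix}.$$
By (1), both parts of an output have the same range, so normalization preserves this form. The two columns of a block contain the same magnitudes. The leading taps of the two parts of a source can therefore be chosen at the same lag.

Hence (3), with $2p$ in place of $p$, holds with a delay vector of the permitted kind. The real system is perfect exactly when the complex system is perfect and each gain is real or purely imaginary. The gains of any complex perfect separator can be made real by rescaling its outputs. The last paragraph of Appendix A now applies. ∎

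### D. Proof of Theorem 2

Here and in Appendix E, the source vector is a stationary ergodic process with components $\pm\frac12$, in which every finite pattern has positive probability. Almost surely, (A1) holds for all large $N$, and $\mathbf R$ converges to the true covariance. That covariance is positive definite in both constructions.

Perfect separators take only finitely many objective values. It is therefore enough to prove the required strict inequalities for the true covariance, since they then persist for all large $N$. We multiply this covariance by 4, which changes neither $\kappa$ nor any ratio of objective values.

Take $p=2$, the identity channel with $L=1$, and $M=P$. Every $\mathbf G$ is attainable, so (A3) holds. Put
$$\delta=P-1,\qquad \tau=\delta/K,\qquad \rho=\sqrt{1-\tau^2/9}.$$
Let $s_1$ be the symmetric Markov chain that changes sign with probability $(1-\rho)/2$. Let $s_2$ be uniform, i.i.d., and independent of $s_1$.

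The covariance of $n$ consecutive samples of $s_1$ is $\mathbf T_n=(\rho^{|i-i'|})$, with $\det\mathbf T_n=(1-\rho^2)^{n-1}$. All perfect separators therefore have the same value $\Delta$, given by
$$\Delta^{2K}=(1-\rho^2)^{K-1}.$$

Consider instead
$$o_1(k)=s_1(k)+\tau s_2(k-\delta),\qquad o_2(k)=s_2(k),$$
whose ranges are $1+\tau$ and 1. The window of $o_1$ involves $K$ samples of $s_2$, and the first $K-\delta$ of them also lie in the window of $o_2$. Subtracting these is a transformation of determinant 1. It leaves a block diagonal covariance with blocks
$$\mathbf T_K+\tau^2\operatorname{diag}(\mathbf 0_{K-\delta},\mathbf I_\delta)\qquad\text{and}\qquad\mathbf I_K.$$
In the first block, the Schur complement of the leading submatrix $\mathbf T_{K-\delta}$ is at least $\tau^2\mathbf I_\delta$. The determinant is thus at least $\tau^{2\delta}(1-\rho^2)^{K-\delta-1}$, and
$$\Big(\frac J\Delta\Big)^{2K}\ge\frac{\tau^{2\delta}}{(1-\rho^2)^\delta(1+\tau)^{2K}}=\frac{9^\delta}{(1+\delta/K)^{2K}}>\Big(\frac9{e^2}\Big)^\delta>1.$$
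So no perfect separator is a global maximum.

Finally, the eigenvalues of $\mathbf T_n$ are at least $(1-\rho)/(1+\rho)$, the minimum of the spectral density of $s_1$. Hence
$$\kappa\le\frac{(1+\rho)^2}{1-\rho^2}<\frac{36}{\tau^2},$$
which is $K>\frac16(P-1)\sqrt\kappa$. ∎

### E. Proof of Theorem 3

Let the pairs $(s_1(k),s_2(k))$ be i.i.d. in time, with uniform binary marginals and correlation coefficient $1/2$. With the conventions of Appendix D, we have $\kappa=2$. Assumption (A2) holds because $K\ge2>2\sqrt2-1$.

Each time index shared by the two source windows contributes a factor $3/4$ to the determinant, so
$$\Delta(\mathbf d)^{2K}=(3/4)^{K-|d_1-d_2|}.$$
In particular, $\Delta(0,1)>\Delta(0,0)$.

For the first channel, take the identity with $L=1$ and $M=2$. All delay vectors are realizable, and the perfect separator $\mathbf o(k)=\mathbf s(k)$ is not a global maximum.

For the second, take $L=2$, $M=1$, $\varepsilon>0$ and the three mixtures
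$$y_1(k)=s_1(k),\qquad y_2(k)=s_2(k),\qquad y_3(k)=s_2(k-1)+\varepsilon s_1(k-1).$$
Any output that uses $y_3$ has at least two non-zero taps, so $(0,0)$ is the only realizable delay vector. The objective value of the outputs $(y_1,y_3)$ tends to $\Delta(0,1)$ as $\varepsilon\to0$. For a small fixed $\varepsilon$, it exceeds $\Delta(0,0)$, the value of every perfect separator. ∎
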